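\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bS}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\nS}{\nabla_{\bS}}

\begin{document}

\title[Global convergence of online SGD]{Global convergence of online stochastic gradient descent for arbitrary labels at the information exponent threshold}
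\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the population loss is a monotone function of the correlation with one planted direction in $\R^N$ and has information exponent $k\ge3$, online stochastic gradient descent (SGD) finds that direction from about $N^{k-1}$ samples. We show that the same number of samples suffices for global optimization when there is no planted structure and no assumption on the critical points.

For every homogeneous polynomial loss of degree $k$ whose typical size is $O(N^{-k/2})$, spherical online SGD from a uniform start comes within $\eps$ of the global minimum with a probability that does not depend on $N$. Our main result turns this into a high probability guarantee for two-layer networks. We train all neurons simultaneously on the square loss, with a constant step size and weight decay, from a random multi-scale initialization. For arbitrary labels, a network with degree $k$ activations and width independent of $N$ then matches, up to $\eps$, every such network of bounded total weight and any width, after $O(N^{k-1})$ samples. In particular, online SGD at dimension-free width agnostically learns two-layer networks with Lipschitz activations on spherical inputs. The exponent $k-1$ is optimal under our assumptions.
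\end{abstract}

\maketitle

\section{Introduction}

From a random start in high dimensions, online SGD first passes through a long search phase, in which the loss barely changes, and only then descends. Ben Arous, Gheissari and Jagannath \cite{BGJ} determined the length of this phase for rank-one inference on the sphere $\bS^{N-1}$. They consider population losses $\phi(x\cdot\theta)$ with $\phi$ decreasing on $(0,1)$, and call the order $k$ of the first non-zero derivative of $\phi$ at $0$ the \emph{information exponent}. For $k\geq3$ they find a threshold of $N^{k-1}$ samples, up to logarithms.

Both structural assumptions are essential to their argument. The planted direction reduces the dynamics to a scalar recursion, and monotonicity excludes bad local minima. Later work treats targets that depend on a few directions \cite{ABM,BBP,BGP}, or sums of orthogonal or nearly orthogonal neurons \cite{OSSW,RL,RNWL}; see the survey \cite{BH}. In each case a model for the labels supplies the summary statistics to be tracked. A general learning problem has no such model. Its loss can have full rank and many spurious local minima. This leaves the following questions.
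\begin{enumerate}
\item Does the threshold $N^{k-1}$ persist when nothing is planted?
\item Can SGD find a global optimum with no assumption on the landscape?
\item How much overparametrization does this take?
\end{enumerate}

We answer these questions for models that are polynomials of degree $k$ in the direction of the weights. The threshold persists, without logarithms. A single run of the algorithm of \cite{BGJ} is $\eps$-globally optimal with probability at least $\exp(-C/\eps^2)$ (Theorem~\ref{thm:one}). A network of width $\exp(C/\eps^2)$ is $\eps$-globally optimal with probability close to one, whatever the labels are (Theorem~\ref{thm:main}). No online first-order method of bounded width improves the exponent in this generality (Theorem~\ref{thm:lower}). To our knowledge, Theorem~\ref{thm:main} is the first global convergence result for simultaneous gradient training that has arbitrary labels, dimension-free width and polynomial cost, for activations of degree above two.

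\subsection{The information exponent without a planted direction}
Fix $k\ge3$. Let $\cP_j$ be the space of homogeneous polynomials of degree $j$ on $\R^N$, with the norm
\[
\|Q\|=\big(\E\, Q(G)^2\big)^{1/2},\qquad G\sim\mathcal N(0,I_N).
\]
Since $|G|\approx\sqrt N$, a polynomial $P\in\cP_k$ has $\|P\|=O(1)$ exactly when its root mean square on the sphere is $O(N^{-k/2})$. This is the size of a rank-one loss of information exponent $k$ at a random start, and it is the only feature of that notion that we keep. The bound $\|P\|=O(1)$ holds for $(x\cdot\theta)^k$, for every $\sum_l\lambda_l(x\cdot\theta_l)^k$ with unit vectors $\theta_l$ and $\sum|\lambda_l|\le1$, and for the polynomial of any traceless symmetric tensor of unit Frobenius norm.

The corresponding scaling for the gradient noise is as follows.

\begin{defn}
A random vector $\xi\in\R^N$ is \emph{$K$-tame} if $\E Q(\xi)^2\le K^2\|Q\|^2$ for all $Q\in\cP_j$ and $j\le k$.
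\end{defn}

In particular $\E(v\cdot\xi)^2\le K^2|v|^2$ and $\E|\xi|^2\le K^2N$.

\subsection{Algorithms and assumptions}
We write $\nabla$ for the Euclidean gradient and $\nS$ for the spherical one. Given a loss $\cL$ and i.i.d.\ samples $Y^1,\dots,Y^M$, \emph{spherical online SGD} \cite{BGJ} starts from a uniform $X_0\in\bS^{N-1}$ and sets
\begin{equation}\label{eq:sphere}
\tilde X_{n+1}=X_n-\frac\delta N\nS\cL(X_n;Y^{n+1}),\qquad X_{n+1}=\tilde X_{n+1}/|\tilde X_{n+1}|.
\end{equation}

Next we define the networks. Let $(a,y)$ be a random feature and a real label. A neuron is specified by a polynomial $\psi(\cdot\,;a)\in\cP_k$. The main example, in Section~\ref{sec:sup}, is a degree $k$ orthogonal polynomial of an affine function of $a$. Fix a homogeneity exponent $q\in(3/2,2)$ and let $\gamma=2-q$. For $W=(w_1,\dots,w_p)\in(\R^N)^p$ and fixed signs $s_i$, let
\[
f_W(a)=\sum_{i=1}^ps_i|w_i|^q\,\psi(x_i;a),\qquad x_i=\frac{w_i}{|w_i|},\qquad \cR(f)=\frac12\E\big(y-f(a)\big)^2 .
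\]
A neuron with $w_i=0$ contributes zero. We make two assumptions, with a constant $K\ge1$.

\smallskip\noindent
\textbf{Assumption E} (exponent). For every square-integrable $r$, $\big\|\E[r\,\psi(\cdot\,;a)]\big\|\le K(\E r^2)^{1/2}$.

\smallskip\noindent
\textbf{Assumption M} (moments). We have $\E y^{4k}\le K$, and $\E\, Q(\nabla\psi(x;a))^4\le K\|Q\|^4$ for all $x\in\bS^{N-1}$, $Q\in\cP_j$ and $j\le k$.

\smallskip\noindent
Nothing is assumed about how $y$ depends on $a$.

The signs $s_i$ are independent and uniform. With independent standard Gaussian vectors $G_i$ and a spacing $S>0$, we initialize on a geometric sequence of scales:
\begin{equation}\label{eq:init}
w_i(0)=\rho\, e^{iS}\,\frac{G_i}{\sqrt N},\qquad \rho=N^{-(k-2)/(2\gamma)} .
\end{equation}
We then take $M$ steps of Euclidean online SGD with weight decay:
\begin{equation}\label{eq:net}
w_i(n+1)=(1-\eta)w_i(n)+\eta\big(y+\zeta-f_{W_n}(a)\big)\nabla_{w_i}f_{W_n}(a),\qquad \eta=\frac{(p+1)S}{M}.
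\end{equation}
Here $\zeta\sim\mathcal N(0,1)$ is independent noise added to the label. A fresh copy of $(a,y,\zeta)$ is used for each pair $(i,n)$, so the algorithm uses $pM$ samples. In the \emph{shared version}, all neurons use the same copy at step $n$.

Finally, let $\|f\|_1$ be the least total variation of a signed measure $\mu$ on $\bS^{N-1}$ with $f=\int\psi(x;\cdot)\,\mu(dx)$. This is the total output weight needed by a network of unlimited width.

\subsection{Main results}
We begin with the spherical algorithm.

\begin{thm}\label{thm:one}
Suppose that $\E\nS\cL_N(x;Y)=-\nS P_N(x)$, where $P_N\in\cP_k$ and $\|P_N\|\le K$, and that $\nS\cL_N(x;Y)$ is $K$-tame for every $x$. Let $M=\alpha N$, and suppose that $\alpha\delta^2\to0$ and $\alpha\delta N^{-(k-2)/2}\to\infty$. Then there is $C=C(k,K)$ such that for every $\eps\in(0,1)$,
\[
\liminf_{N\to\infty}\bP\Big(P_N(X_M)\ge\max_{\bS^{N-1}}P_N-\eps\Big)\ge e^{-C/\eps^2}.
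\]
\end{thm}

A suitable $\delta$ exists whenever $M/N^{k-1}\to\infty$. Our main result concerns the interacting system \eqref{eq:net}.

\begin{thm}\label{thm:main}
There is $C=C(k,q,K)$ such that for every $\eps\in(0,1/2)$, $p\ge e^{C/\eps^2}$ and $S\ge C\log p$, there is $C'=C'(k,q,K,\eps,p,S)$ with the following property. If Assumptions E and M hold, $N\ge C'$ and $C'N^{k-1}\le M\le N^k\log N$, then with probability at least $1-\eps$,
\[
\cR(f_{W_M})\le\OPT_\eps+\eps,\qquad\text{where}\qquad \OPT_\eps=\inf_f\big\{\cR(f)+\eps\|f\|_1\big\}.
\]
The same holds for the shared version if $C'N^k\le M\le N^k\log N$.
\end{thm}

For the lower bound, call a randomized procedure a \emph{$p$-point online method} if it handles each sample as follows. It chooses $x_1,\dots,x_p\in\bS^{N-1}$ from what it has seen so far, and then observes $y$ and the gradients $\nabla\psi(x_i;a)$. Since $k\psi(x;a)=x\cdot\nabla\psi(x;a)$, this includes \eqref{eq:net} with any initialization and any step sizes.

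\begin{thm}\label{thm:lower}
There is a family of models satisfying Assumptions E and M with $K=K(k)$, each with a target $f_*$ such that $\|f_*\|_1\le1$, for which the following holds for large $N$. If a $p$-point online method uses at most $c(k)N^{k-1}/p$ samples, then on some model of the family its output $f$ has $\cR(f)>\cR(f_*)+1/4$ with probability at least $1/2$.
\end{thm}

\subsection{Discussion of the main results}
Consider the flow $\dot u=\nabla P(u)$ for $P\in\cP_k$. Along it $P(u/|u|)$ never decreases, and if this quantity is positive then $|u|$ blows up in finite time. Now write the Gaussian initial point as $u_0+g$, where $u_0=Lv$ and $v$ maximizes $P$ on the sphere. With probability $e^{-O(L^2)}$ the remainder $g$ looks like a typical Gaussian vector. Although $|g|\approx\sqrt N$, the derivatives of $P$ at such a point are of order one. The presence of $g$ therefore perturbs the flow of $u$ by a relative error of order $1/|u|$. This error is summable over the $\log N$ scales that $u$ must cross, so a bias of order $N^{-1/2}$ in the initial direction acts like a macroscopic warm start.

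In the network, a neuron turns at a speed proportional to $|w|^{-\gamma}$. Weight decay brings neuron $i$ to the scale $\rho$, where it can complete a search in bounded time, at time $\eta n=iS$. The neurons thus test the current residual one after another. There are two difficulties. First, the other neurons may depend on the initial direction of the searching neuron. We remove this dependence by a change of measure, since the output of the searching neuron is hidden by the label noise. Second, the residual may move during a search. Either such a move or a successful search lowers the objective by an amount of order $p^{-\gamma}$. As $\gamma<1$, this cannot happen for a fixed fraction of the $p$ neurons.

We compare these results with earlier approaches to general targets. Mean-field theory gives global convergence in the limit of infinite width \cite{CB,MMN}. Polynomial bounds on time and width are known for structured targets, such as single-index models \cite{GWB}. Kernel methods need order $N^k$ samples at degree $k$ \cite{GMMM}. Higher-order expansions around the initialization can save a factor of $N$, but use polynomial width \cite{BL}. The closest result to Theorem~\ref{thm:main} is that of Wang, Wu, Lee, Ma and Ge \cite{WWLMG}. They decompose an exactly low-rank tensor, at a width logarithmic in $N$, by a variant of population gradient descent that re-initializes components. Agnostic learning of one neuron with a spectral initialization is treated in \cite{WZDD}, and lower bounds for SGD on multi-index models are given in \cite{BS}.

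Several ideas in the proof come from elsewhere. Fitting a network by repeatedly correlating a neuron with the residual is the greedy method of \cite{Jones,Barron}; see \cite{LSS,Bach} for its computational aspects. That small initializations make gradient methods act greedily was proposed in \cite{LLL}. Algorithms that maximize a form up to $\eps$ times its Frobenius norm go back to \cite{FKKV}. Conditioning a Gaussian vector on a large overlap is a rounding device from tensor decomposition \cite{MSS}. Theorem~\ref{thm:lower} uses a standard relative entropy argument; related bounds for ridge bandits appear in \cite{RHJR}.

\begin{rem}
The proof of Theorem~\ref{thm:main} uses the polynomial activation, the exponent $q<2$, and the initialization \eqref{eq:init}. We do not prove it for a ReLU student or for a single initial scale. We obtain the exponent $k-1$ only when the neurons use separate samples. The width is exponential in $\eps^{-2}$. Methods that extract more than $p$ gradients from a sample are not subject to Theorem~\ref{thm:lower} and can use fewer samples \cite{DNGL}.
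\end{rem}

\section{Applications to two inference problems}\label{sec:apps}

\subsection{Supervised learning with arbitrary labels}\label{sec:sup}
Let $a$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$. Standard Gaussian features are brought to this form by normalizing them. Let $h_j$ be the orthonormal (Gegenbauer) polynomials for the law of $a_1$. As $d\to\infty$, they converge to the normalized Hermite polynomials $\mathrm{He}_j/\sqrt{j!}$. Take $N=d+1$, write $w=(\bar w,b)\in\R^d\times\R$, and set
\begin{equation}\label{eq:neuron}
\psi(w;a)=\sum_{j=0}^k\binom kj\sqrt{j!}\;b^{k-j}\,|\bar w|^j\,h_j\Big(\frac{a\cdot\bar w}{|\bar w|}\Big).
\end{equation}
This is the spherical form of the biased neuron $|\bar w|^k\,\mathrm{He}_k\big((a\cdot\bar w+b)/|\bar w|\big)$.

\begin{prop}\label{prop:sup}
If $\E y^{4k}\le K_0$, then \eqref{eq:neuron} satisfies Assumptions E and M with $K=K(k,K_0)$.
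\end{prop}

Let $\cF_B$ be the class of networks $f=\sum_lb_l\sigma_l(\theta_l\cdot a)$ of any width, with unit vectors $\theta_l$, $\sum|b_l|\le B$ and $\E\sigma_l(a_1)^2\le1$. Let $f^{\le k}$ be the $L^2$ projection of $f$ onto polynomials of degree at most $k$.

\begin{cor}\label{cor:sup}
Fix $k,q,K_0,B$ and $\eps$. There are $p,S,C$, independent of $d$, such that the following holds for large $d$ and any label with $\E y^{4k}\le K_0$. With probability at least $1-\eps$, algorithm \eqref{eq:net} uses at most $Cd^{k-1}$ samples and reaches
\[
\cR(f_{W_M})\le\inf_{f\in\cF_B}\cR(f^{\le k})+\eps .
\]
If the $\sigma_l$ are polynomials of degree at most $k$, then $f^{\le k}=f$. If they are $1$-Lipschitz, then $\|f-f^{\le k}\|_{L^2}\le B/\sqrt k$.
\end{cor}

Taking $k$ large, online SGD thus competes with every ReLU network of bounded weight, in polynomial time and with $O(d)$ parameters. Both results are proved in Appendix~\ref{app:deferred}.

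\subsection{Spiked tensor models with arbitrary signals}
Let $Y=T+J$, where $J$ has independent standard Gaussian entries, and let $\cL=-\langle Y,x^{\otimes k}\rangle$. Suppose that $T=\sum_l\lambda_l\theta_l^{\otimes k}+T_0$, with $\sum|\lambda_l|\le1$ and $T_0$ symmetric and traceless of Frobenius norm at most one. The gradient has bounded mean and is Gaussian with covariance $k(I-xx^T)$, so it is tame by Lemma~\ref{lem:poly}(e). By Theorem~\ref{thm:one}, a bounded number of independent runs finds, with high probability, a point attaining $\max_x\langle T,x^{\otimes k}\rangle$ up to $\eps$. The number of spikes and their correlations are unrestricted, whereas \cite{BGP} treats finitely many orthogonal spikes.

\section{Analysis of the two phases for a network}\label{sec:phases}

Here we state the three propositions behind Theorem~\ref{thm:main}. Fix $\eps,p,S$. If no constant $C'$ worked, there would be a sequence of models with $N\to\infty$, $M/N^{k-1}\to\infty$ and $M\le N^k\log N$ along which the failure probability exceeds $\eps$. We work along such a sequence, so that
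\begin{equation}\label{eq:regime}
M\eta=O(1),\qquad \eta N^{k-1}\to0 .
\end{equation}
For the shared version, $\eta N^k\to0$. Constants $c,C$ depend only on $k,q,K$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\eps,p,S$.

Define the objective, the residual polynomial, and a first-order operator by
\[
F(W)=\cR(f_W)+\tfrac12|W|^2,\qquad P_W=\E\big[(y-f_W(a))\,\psi(\cdot\,;a)\big],\qquad \cD P(z)=\nabla P(z)-(k-q)\frac{P(z)}{|z|^2}z .
\]
Then $\nabla_{w_i}f_W(a)=s_i|w_i|^{q-1}\cD\psi(x_i;a)$, and the mean increment in \eqref{eq:net} is $-\eta\nabla F(W_n)$. For unit $x$,
\begin{equation}\label{eq:D}
\cD P(x)=\nS P(x)+qP(x)x=\big(I-(1-q/k)xx^T\big)\nabla P(x).
\end{equation}
Assumption M with $Q(z)=(x\cdot z)^k$ gives $\E\psi(x;a)^{4k}\le C$. By \eqref{eq:D}, Cauchy--Schwarz and Lemma~\ref{lem:poly}(e), for bounded $W$ and unit $x$,
\begin{equation}\label{eq:tame}
(y+\zeta-f_W(a))\,\cD\psi(x;a)\ \text{ and its centered version are $O(1)$-tame.}
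\end{equation}

The map $x\mapsto\psi(x;\cdot)$ is an $L^2$-valued form that is bounded on the sphere, so by polarization its derivatives are bounded there too. Hence $w\mapsto|w|^q\psi(w/|w|;\cdot)$ has first and second derivatives bounded by $C|w|^{q-1}$ and $C|w|^{q-2}$. It follows that $\nabla F$ is $(q-1)$-H\"older on bounded sets, with constant $O(1)$. Moreover $\sum_i|w_i|^{2q-2}\le p^\gamma|W|^{2q-2}$, so Assumption E gives
\begin{equation}\label{eq:lip}
\|P_W\|\le K\sqrt{2F(W)},\qquad \|P_W-P_{W'}\|\le Cp^{\gamma/2}|W-W'|\quad\text{if }|W|,|W'|\le\sqrt{2K}+1 .
\end{equation}

\begin{lem}\label{lem:opt}
If $F(W)\le K$ and $\max_{\bS^{N-1}}|P_W|\le\eps$, then $F(W)\le\OPT_\eps+\sqrt{2K}\,|\nabla F(W)|$.
\end{lem}

\begin{proof}
Let $r=y-f_W(a)$. By convexity, $\cR(f_W)\le\cR(f)+\E[rf]-\E[rf_W]$ for every $f$. We have $\E[rf]\le\eps\|f\|_1$. By homogeneity, $q\,\E[rf_W]=|W|^2-W\cdot\nabla F(W)$. Add $|W|^2/2$, and use $1<q<2$ and $|W|^2\le2K$.
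\end{proof}

Let $\bar W_n=W_0-\eta\sum_{j<n}\nabla F(W_j)$ be the trajectory with its martingale part removed.

\begin{prop}\label{prop:energy}
With probability $1-o(1)$, uniformly over $m\le n\le M$,
\[
F(W_n)+\eta\sum_{m\le j<n}|\nabla F(W_j)|^2\le F(W_m)+o(1)\le K,\qquad |W_n-\bar W_n|=o\big(N^{-(k-2)/2}\big).
\]
The same holds for the network that consists of the first $i-1$ neurons only.
\end{prop}

\subsection{Search phase}
With constants to be chosen in the proofs, and $\kappa$ chosen last, set
\[
\pi_0=e^{-C/\eps^2},\qquad \upsilon=c\,\eps^{k+1},\qquad D=C\log(1/\eps),\qquad \kappa=c\,\upsilon^{2/\gamma}p^{-\gamma}.
\]
We assume $S\ge D+3+3/\gamma$. The $i$-th \emph{window} is the set of steps from $n_i^-=\lceil(iS-D-1)/\eta\rceil$ to $n_i^+=\lfloor(iS+1)/\eta\rfloor$. Call a neuron \emph{small} if its norm is at most $\rho\log N$. Let $\tau_i$ be the first step at which some neuron $j\ge i$ is not small. When $i$ is fixed, $V_n$ denotes $W_n$ with the neurons $j\ge i$ set to zero.

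Let $I_i$ be the indicator that one of the following holds at some step $n<\tau_i$ of the $i$-th window:
\begin{enumerate}[(a)]
\item $F(V_n)\le\OPT_\eps+\eps/2$;
\item $\eta\sum_{n_i^-\le j\le n}|\nabla F(V_j)|^2\ge\kappa$;
\item $s_iP_{V_n}(x_i(n))\ge\upsilon$ and $|w_i(n)|\ge\rho/10$.
\end{enumerate}
In words, the network is already nearly optimal, or the earlier neurons have moved, or neuron $i$ has become correlated with the residual.

\begin{prop}\label{prop:search}
For every $i\le p$,
\[
\E\big(\pi_0-\E[I_i\mid I_1,\dots,I_{i-1}]\big)_+\le Cp\,e^{-\gamma S}+o(1).
\]
\end{prop}

\subsection{Descent phase}
Let $J_i=\{n:iS-D-1\le\eta n\le iS+1+3/\gamma\}$. These are disjoint subsets of $[0,M)$.

\begin{prop}\label{prop:descent}
With probability $1-o(1)$, for every $i$ such that $I_i=1$ by way of (b) or (c), we have $\eta\sum_{n\in J_i}|\nabla F(W_n)|^2\ge\kappa/2$.
\end{prop}

\section{A difference inequality for the search phase}\label{sec:diff}

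We will split the unnormalized iterate as $g_n+u_n$. The vector $g_n$ collects the initialization and the noise, and $u_n$ collects the drift. For $Q\in\cP_j$, $j\le k$, expand $Q(z+h)=\sum_{l=0}^jQ_l(z;h)$ with $Q_l(z;\cdot)\in\cP_l$. Set
\[
\mathbf Q(z)=\big(Q_l(z;\cdot)\big)_{l\le j}\in\bigoplus_l\cP_l,\qquad \Gamma(Q,z)=|\mathbf Q(z)|=\Big(\sum_l\|Q_l(z;\cdot)\|^2\Big)^{1/2}.
\]
For fixed $z$, $\Gamma(\cdot,z)$ is a norm. Its elementary properties are collected in Lemma~\ref{lem:poly}.

\subsection{Controlling the noise}

\begin{lem}\label{lem:noise}
Let $g_{n+1}=g_n+\alpha_n\xi_{n+1}$ for $n<M$. Suppose that $\alpha_n$ is adapted with $|\alpha_n|\le\bar\alpha$, and that given the past $\xi_{n+1}$ is centered and $K'$-tame, $K'\ge1$. If $K'^2M\bar\alpha^2\le1$, then for every $P\in\cP_k$,
\[
\E\max_{n\le M}\Gamma(P,g_n)^2\le C(k)\,\E\,\Gamma(P,g_0)^2,\qquad \E\max_{n\le M}|g_n-g_0|^2\le4K'^2M\bar\alpha^2N .
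\]
\end{lem}

\begin{proof}
The second bound is Doob's inequality. For the first, let $\Gamma_n=\Gamma(P,g_n)$ and expand $\mathbf P(z+h)=\sum_m\mathbf P_m(z;h)$ by degree in $h$. Apply tameness to each coordinate of $\mathbf P_m(g_n;\cdot)$ in an orthonormal basis. By \eqref{eq:Qm}, the conditional second moment of $\mathbf P_m(g_n;\alpha_n\xi_{n+1})$ is at most $CK'^2\bar\alpha^{2m}\Gamma_n^2$.

The term $m=1$ is centered. Therefore $\E\Gamma_{n+1}^2\le(1+CK'^2\bar\alpha^2)\E\Gamma_n^2$, and so $\E\Gamma_n^2\le C\,\E\Gamma_0^2$ for all $n\le M$. By Doob's inequality, the largest partial sum of the terms with $m=1$ has $L^2$ norm at most $CK'\bar\alpha\sqrt M\,\|\Gamma_0\|_{L^2}$. The $L^2$ norms of the terms with $m\ge2$ add up to at most $CK'M\bar\alpha^2\|\Gamma_0\|_{L^2}$.
\end{proof}

\subsection{Controlling the drift}
The next lemma is deterministic. Write $\hat u=u/|u|$.

\begin{lem}\label{lem:drift}
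For every $K_1\ge1$ there is $c_0=c_0(k,K_1)>0$ such that the following holds for $\eps\in(0,1]$ and $L,\Lambda>0$. Let $P_n\in\cP_k$ with $\|P_n\|\le K_1$, let $\beta_n>0$, and let
\[
u_{n+1}=u_n+\beta_n\big(\nabla P_n(u_n)+e_n\big)+e_n',\qquad |u_n|\le\Lambda,\qquad 0\le n<m .
\]
Suppose that $2L\le|u_0|\le\Lambda$, that $P_0(\hat u_0)\ge\eps$, and that
\begin{gather}
|e_n|\le c_0\eps\Big(\frac L{|u_n|}+\frac{|u_n|}\Lambda\Big)|u_n|^{k-1}\quad\text{whenever }|u_n|\ge L,\label{eq:i}\\
\sum_{n<m}\Big(\|P_{n+1}-P_n\|+\frac{|e_n'|}{|u_n|\vee L}+\beta_n^2\Lambda^{2k-4}\Big)\le c_0\eps.\label{eq:ii}
\end{gather}
Then
\[
L\le|u_m|\le2\Lambda,\qquad P_m(\hat u_m)\ge P_0(\hat u_0)-\frac\eps2,\qquad \sum_{n<m}\beta_n\le\frac{3}{\eps L^{k-2}} .
\]
\end{lem}

\begin{proof}
Let $R_n=P_n(\hat u_n)$, $t_n=\beta_n|u_n|^{k-2}$, $T_n=\sum_{j<n}t_j$ and $\varrho_n=L/|u_n|+|u_n|/\Lambda$. Let $\vartheta_n$ be the $n$-th summand in \eqref{eq:ii}, so that $t_n^2\le\vartheta_n\le c_0$. We prove by induction that $|u_n|\ge L$ and $R_n\ge R_0-\eps/2$. Suppose that this holds for all $j\le n$, where $n<m$.

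For such $j$ we have $\varrho_j\le2$ and $u_{j+1}=|u_j|(\hat u_j+\Delta_j)$, where $|\Delta_j|\le C\sqrt{\vartheta_j}\le1/2$ for small $c_0$. Taylor's theorem, Euler's identity and Lemma~\ref{lem:poly}(a) give
\begin{align}
\log|u_{j+1}|-\log|u_j|&\ge t_j(kR_j-c_0\eps\varrho_j)-C\vartheta_j\ge\eps t_j-C\vartheta_j,\label{eq:radial}\\
R_{j+1}-R_j&\ge t_j\big(|\nS P_j(\hat u_j)|^2-c_0\eps\varrho_j|\nS P_j(\hat u_j)|\big)-C\vartheta_j\ge-c_0^2\eps^2t_j\varrho_j^2-C\vartheta_j.\label{eq:angular}
\end{align}
Take $c_0$ with $Cc_0\le\log2$. Summing \eqref{eq:radial} gives
\[
|u_j|\ge Le^{\eps T_j}\quad(j\le n+1),\qquad |u_j|\le2\Lambda e^{-\eps(T_n-T_j)}\quad(j\le n).
\]
Since $t_j\le1$, comparison with an integral gives $\sum_{j\le n}t_j\varrho_j^2\le C/\eps$. Summing \eqref{eq:angular} now yields $R_{n+1}\ge R_0-Cc_0\eps\ge R_0-\eps/2$. This closes the induction.

Finally $|u_m|\le2\Lambda$ because $|\Delta_j|\le1/2$, and $\sum\beta_j\le L^{2-k}\sum t_je^{-\eps T_j}\le eL^{2-k}/\eps$.
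\end{proof}

\section{Leaving the search phase}

\subsection{Proof of Theorem~\ref{thm:one}}
Let $\eta=\delta/N$ and $P=P_N$. The hypotheses say that $M\eta^2N\to0$ and $M\eta N^{-(k-2)/2}\to\infty$. Write $-\nS\cL(X_n;Y^{n+1})=\nS P(X_n)+\xi_{n+1}$. By Lemma~\ref{lem:poly}(e), $\xi_{n+1}$ is conditionally centered and $C$-tame. By Taylor's theorem,
\[
P(X_{n+1})\ge P(X_n)+\eta\,\nS P(X_n)\cdot\xi_{n+1}-C\eta^2(1+|\xi_{n+1}|^2).
\]
By Doob's and Markov's inequalities, $\max_{n\le M}P(X_n)-P(X_M)\to0$ in probability. After adjusting $\eps$, it therefore suffices to show that $P(X_n)$ reaches $P_*-2\eps$ at some time, where $P_*=\max P$. If $P_*<\eps$, this holds at $n=0$ with probability $1-o(1)$, since $\E P(X_0)^2=O(N^{-k})$. So suppose that $P_*=P(v)\ge\eps$.

Let $X_0=G/|G|$ and $\eta_n=\eta/(1-\eta kP(X_n))$. Since $\nS P(x)=\nabla P(x)-kP(x)x$, we have $X_n=z_n/|z_n|$, where $z_0=G$ and
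\[
z_{n+1}=\frac{|z_n|\,\tilde X_{n+1}}{1-\eta kP(X_n)}=z_n+\beta_n\nabla P(z_n)+\eta_n|z_n|\xi_{n+1},\qquad\beta_n=\eta_n|z_n|^{2-k}.
\]
As $|\tilde X_{n+1}|\ge1$, the norm $|z_n|$ does not decrease while $P(X_n)\ge0$.

Let $L=C_1/\eps$ and $\Lambda=L\sqrt N$, with $C_1$ large. Condition on $v\cdot G\in[2L,2L+1]$, which has probability at least $e^{-C/\eps^2}$. Split $z_n=u_n+g_n$, where $u_0=2Lv$ and $u_{n+1}=u_n+\beta_n\nabla P(z_n)$. Let $\nu$ be the first step at which $|u_n|>\Lambda$, or $|g_n|/\sqrt N\notin[\frac34,\frac54]$, or $n=M$.

By Lemma~\ref{lem:poly}(b,c), $\E\Gamma(P,g_0)^2\le C$. Apply Lemma~\ref{lem:noise} to $g_{n\wedge\nu}$ with $\bar\alpha=O(\eta\sqrt N)$. It gives $A=A(k,K)$ such that, with conditional probability at least $1/2$,
\[
\Gamma(P,g_n)\le A\quad\text{and}\quad|g_n|/\sqrt N\in[\tfrac34,\tfrac54]\qquad\text{for all }n\le\nu .
\]
We work on this event.

Let $m$ be the first step at which $P(X_m)<0$ or $m=\nu$. For $n<m$ we have $\sqrt N/2\le|z_n|\le2\Lambda$, so $\beta_n$ is of order $\eta N^{-(k-2)/2}$. Apply Lemma~\ref{lem:drift} with $P_n=P$, $e_n=\nabla P(z_n)-\nabla P(u_n)$ and $e_n'=0$. Condition \eqref{eq:i} follows from Lemma~\ref{lem:poly}(d) if $C_1$ is large. The sum in \eqref{eq:ii} is $O(M\eta^2)=o(1)$. By Lemma~\ref{lem:poly}(d) again,
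\[
P(z_m)\ge|u_m|^k\big(P_*-\eps/2-CA/L\big)\ge|u_m|^k(P_*-3\eps/4)>0 .
\]
Hence $m=\nu$. The bound on $\sum\beta_n$ gives $\nu=O(N^{(k-2)/2}/\eta)<M$. Therefore $|u_\nu|>\Lambda$, so $|z_\nu|\le(1+2/L)|u_\nu|$, and $P(X_\nu)\ge P_*-\eps$ if $C_1$ is large. \qed

\subsection{Decoupling the small neurons}
We return to the network and fix $i$. Let $\bQ$ be the law of the process obtained from \eqref{eq:net} by replacing the residual $y+\zeta-f_{W_n}(a)$ with $y+\zeta-f_{V_n}(a)$. Under $\bQ$, the neurons $j\ge i$ are trained but do not affect the other neurons.

\begin{lem}\label{lem:couple}
The laws under $\bP$ and $\bQ$ of the signs and the trajectory stopped at $\tau_i$ are at total variation distance $o(1)$.
\end{lem}

\begin{proof}
Each update is the same function of $W_n$, $a$ and the residual in both processes. Given $W_n$ and $(a,y)$, the two residuals are Gaussian with variance one, and their means differ by $f_{W_n}(a)-f_{V_n}(a)$. For $n<\tau_i$ this difference has second moment $O((\rho\log N)^{2q})$. By the chain rule, the relative entropy is
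\[
O\big(M(\rho\log N)^{2q}\big)=O\big(N^{k-q(k-2)/\gamma}\log^5N\big).
\]
This tends to zero, because $q/\gamma>3$ and $3(k-2)\ge k$. Pinsker's inequality concludes the proof.
\end{proof}

\subsection{The search of one neuron}
Let $\cG$ be generated by the signs and the entire trajectories of the first $i-1$ neurons. Under $\bQ$ these neurons run \eqref{eq:net} on their own. Thus Proposition~\ref{prop:energy} holds for $V_n$ on an event $\mathcal E\in\cG$ of $\bQ$-probability $1-o(1)$. Write $P_n=P_{V_n}$ and $\bar P_n=P_{\bar V_n}$. By \eqref{eq:lip}, on $\mathcal E$,
\begin{equation}\label{eq:Pbar}
\|P_n\|,\|\bar P_n\|\le K_1:=2K^2,\qquad\|P_n-\bar P_n\|=o\big(N^{-(k-2)/2}\big).
\end{equation}
Here we treat separate samples. The shared version is handled at the end of the section.

\begin{lem}\label{lem:tracer}
Under $\bQ$, conditionally on $\cG$ and on the event $\mathcal E$:
\begin{enumerate}
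\item each neuron $j\ge i$ is small up to step $n_{j-1}^+$, except with probability $Ce^{-\gamma S}+o(1)$;
\item with probability at least $\pi_0$, one of (a)--(c) holds at a step of the $i$-th window up to which neuron $i$ is small.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: rescaling.} Fix $j\ge i$ and condition also on $s=s_j$. The $P_n$ are now deterministic, while $G_j$ and the samples of neuron $j$ keep their laws. Write
\[
w_j(n)=\rho\, e^{jS}(1-\eta)^n\,z_n/\sqrt N,\qquad z_0=G_j .
\]
Since $\rho^{-\gamma}=N^{(k-2)/2}$, the update reads
\[
z_{n+1}=z_n+\beta_n\,s\,\cD P_n(z_n)+\alpha_n\xi_{n+1}.
\]
Here $\xi_{n+1}$ is centered and $O(1)$-tame by \eqref{eq:tame}, and
\[
\beta_n=\eta b_n\Big(\frac{|z_n|}{\sqrt N}\Big)^{q-k},\qquad\alpha_n=\eta b_nN^{\frac{k-1}2}\Big(\frac{|z_n|}{\sqrt N}\Big)^{q-1},\qquad b_n=(1+o(1))\,e^{\gamma(\eta n-jS)} .
\]

Let $L=C_1/\eps$ and $\Lambda=\sqrt N/L$, with $C_1\ge8$ large. We use two choices of $u_0$. The first is $u_0=0$. The second is $u_0=3Lv$ for a $\cG$-measurable unit vector $v$, and in that case we condition on $v\cdot G_j\in[3L,3L+1]$. Split $z_n=u_n+g_n$, where $g_{n+1}=g_n+\alpha_n\xi_{n+1}$. Let $\nu$ be the first step at which $|u_n|>\Lambda$, or $|g_n|/\sqrt N\notin[\frac34,\frac54]$, or $n=n_j^+$.

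Before $\nu$ we have $|z_n|/\sqrt N\in[\frac12,2]$. Hence neuron $j$ is small, $c\eta b_n\le\beta_n\le C\eta b_n$, and $M\alpha_n^2=O(\eta N^{k-1})=o(1)$. Define the random norm $Z(P)=\max_{n\le\nu}\Gamma(P,g_n)$. Lemmas~\ref{lem:noise} and \ref{lem:poly}(b,c) give
\begin{equation}\label{eq:Z}
\E Z(P)\le C\|P\|\qquad\text{for all }P\in\cP_k .
\end{equation}
Lemma~\ref{lem:noise} also shows that $|g_n|/\sqrt N\in[\frac34,\frac54]$ for all $n\le\nu$, with probability $1-o(1)$. We work on this event.

\emph{Step 2: before the search.} By Lemma~\ref{lem:poly}(b), for $n<\nu$,
\[
|u_{n+1}-u_n|\le C\eta b_n\,\Gamma(P_n,z_n)\le C\eta b_n(1+|u_n|)^kZ(P_n).
\]
By \eqref{eq:Z}, $\sum_{\eta n\le t}\eta b_nZ(P_n)$ has mean at most $Ce^{\gamma(t-jS)}$. By Markov's inequality and induction on $n$, for $t\le jS$,
\begin{equation}\label{eq:dormant}
|u_n-u_0|\le1\ \text{ for all }n\le t/\eta,\quad\text{except with probability }C(2+|u_0|)^ke^{\gamma(t-jS)}+o(1).
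\end{equation}
The choice $u_0=0$, $t=(j-1)S+1$ proves (1).

From now on $j=i$ and $u_0=3Lv$. Choose $D=C\log(1/\eps)$ so that the exceptional probability in \eqref{eq:dormant} is at most $1/8$ for $t=iS-D$.

\emph{Step 3: the choice of $v$.} Let $n_0$ be the first step in $[n_i^-,(iS-D)/\eta]$ with $|\nabla F(V_{n_0})|^2\le2\kappa$. Let $n_1$ be the first step of the window at which (b) holds, or $n_i^+$ if there is none. Both are $\cG$-measurable.

If $n_0$ does not exist, or if $n_1\le n_0$, then (b) holds by time $iS-D$. If $\max|P_{n_0}|\le\eps$, then (a) holds at $n_0$ by Lemma~\ref{lem:opt}. In these cases we take any $v$, and \eqref{eq:dormant} gives the conclusion of (2).

In the remaining case choose $v$ with $|P_{n_0}(v)|>\eps$, and suppose that $s$ is the sign of $P_{n_0}(v)$. This happens with probability $1/2$. On the event in \eqref{eq:dormant} we have $2L\le|u_{n_0}|\le\Lambda$ and
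\[
s\bar P_{n_0}(\hat u_{n_0})\ge\eps-C/L-o(1)\ge\eps/2 .
\]

\emph{Step 4: the search.} We apply Lemma~\ref{lem:drift}, with $\eps/2$ in place of $\eps$, to the polynomials $s\bar P_n$ on $n_0\le n<m:=\nu\wedge n_1$. The errors are
\[
e_n=s\big(\cD\bar P_n(z_n)-\nabla\bar P_n(u_n)\big),\qquad e_n'=s\beta_n\,\cD(P_n-\bar P_n)(z_n).
\]
By \eqref{eq:lip}, Cauchy--Schwarz, and the choice of $n_1$ and $\kappa$,
\begin{equation}\label{eq:var}
\sum_{n_0\le n<n_1}\|\bar P_{n+1}-\bar P_n\|\le Cp^{\gamma/2}\sqrt{(D+2)\kappa}\le c_0\eps/4 .
\end{equation}
For $n_0\le n\le n_1$ we have $Z(\bar P_n)\le Z(\bar P_{n_0})+\sum_{n_0\le l<n_1}Z(\bar P_{l+1}-\bar P_l)$. By \eqref{eq:Z} and \eqref{eq:var}, the right side is at most some $A=A(k,K)$ with probability at least $7/8$. On that event, Lemma~\ref{lem:poly}(b,d) gives, for $|u_n|\ge L$,
\[
|e_n|\le CA\big(|u_n|^{k-2}+|u_n|^k/\sqrt N\big)=\frac{CA}L\Big(\frac L{|u_n|}+\frac{|u_n|}\Lambda\Big)|u_n|^{k-1}.
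\]
This is \eqref{eq:i} if $C_1$ is large. In the same way,
\[
\frac{|e_n'|}{|u_n|\vee L}\le C\eta N^{(k-2)/2}Z(P_n-\bar P_n).
\]
By \eqref{eq:Pbar} and \eqref{eq:Z}, the sum of the right side over the window has mean $o(1)$. Also $\sum\beta_n^2\Lambda^{2k-4}=O(\eta N^{k-2})=o(1)$. Together with \eqref{eq:var}, this gives \eqref{eq:ii}. All of these events hold simultaneously with probability at least $1/2$.

The lemma gives $\sum_{n_0\le n<m}\beta_n\le6/C_1$. On the other hand, $\beta_n\ge c\eta$ when $\eta n\ge iS$. Thus $m<n_i^+$ if $C_1$ is large. Since $|u_m|\le2\Lambda$, we still have $|z_m|/\sqrt N\in[\frac12,2]$. So neuron $i$ is small up to step $m$, and $|w_i(m)|\ge\rho/10$.

If $m=n_1$, then (b) holds at $m$. Otherwise $|u_m|>\Lambda$, and Lemma~\ref{lem:poly}(d) gives
\[
s\bar P_m(z_m)\ge|u_m|^k(\eps/4-CA/L)\ge\eps\Lambda^k/8 .
\]
Hence $s\bar P_m(x_i(m))\ge\eps(2L)^{-k}/8=:2\upsilon$, and (c) follows from \eqref{eq:Pbar}. This proves (2) for any $\pi_0\le\frac14\bP(\mathcal N(0,1)\in[3L,3L+1])$.
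\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}
Let $\Xi$ be a $[0,1]$-valued function of $I_1,\dots,I_{i-1}$. On the event $\{\tau_i>n_{i-1}^+\}$, which contains $\{I_i=1\}$, it equals a $\cG$-measurable variable $\Xi'\in[0,1]$. Both $\Xi I_i$ and $\Xi\mathbf 1\{\tau_i>n_{i-1}^+\}$ are functions of the stopped trajectory. Lemmas~\ref{lem:couple} and \ref{lem:tracer} give
\[
\E_\bP[\Xi I_i]\ge\pi_0\E_\bQ\Xi'-Cpe^{-\gamma S}-o(1),\qquad\E_\bP\Xi\le\E_\bQ\Xi'+Cpe^{-\gamma S}+o(1).
\]
The first bound uses part (2) for neuron $i$ and part (1) for $j>i$. The second uses part (1) for $j\ge i$. Now take $\Xi=\mathbf 1\{\E[I_i\mid I_1,\dots,I_{i-1}]<\pi_0\}$.

In the shared version, $(s_j,G_j)_{j\ge i}$ is still independent of $\cG$ under $\bQ$. Separate samples were used only to apply Lemma~\ref{lem:noise} conditionally on $\cG$. Instead, consider the martingale $\sum\alpha_n\xi_{n+1}$ in the full filtration. Stop it at $n_j^+$, or earlier if $|z_n|>2\sqrt N$ or $F(V_n)>K$. Its second moment is $O(\eta N^k)=o(1)$. So outside an event of probability $o(1)$ we have $\max_{n\le\nu}|g_n-g_0|\le1$, and hence $Z(P)\le C\,\Gamma(P,g_0)$ for all $P$. The norm $C\,\Gamma(\cdot,g_0)$ satisfies \eqref{eq:Z} and can replace $Z$ in Steps 2--4. The two displayed bounds change only by $o(1)$. \qed

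\section{Global convergence and the descent phase}

\subsection{Proof of Proposition~\ref{prop:energy}}
With probability $1-o(1)$ we have $F(W_0)\le K/2+o(1)$. Stop the process when $F$ first exceeds $K$, and let $\Delta_n=W_{n+1}-W_n$. By \eqref{eq:tame}, $\E|\Delta_n|^2=O(\eta^2N)$. Doob's inequality gives
\[
\E\max_n|W_n-\bar W_n|^2=O(\eta N)=o(N^{2-k}).
\]
Also $\sum|\Delta_n|^2\to0$ in probability, so we may assume that all $|\Delta_n|\le1$. By the H\"older continuity of $\nabla F$,
\[
F(W_{n+1})\le F(W_n)+\nabla F(W_n)\cdot\Delta_n+O(|\Delta_n|^q).
\]
The linear term has conditional mean $-\eta|\nabla F(W_n)|^2$ and variance $O(\eta^2)$, so its martingale part is uniformly $o(1)$. The remainders have total mean $O(\eta^{q-1}N^{q/2})$. This is $o(1)$, since $\eta=o(N^{-2})$ and $q>4/3$. The inequality follows up to the stopping time. It then shows that the process is never stopped. The same proof applies at any smaller width. \qed

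\subsection{Proof of Proposition~\ref{prop:descent}}
Before $\tau_i$ we have $|W_n-V_n|=o(1)$. Thus $F$, $\nabla F$ and the residual polynomial take the same values at $W_n$ and $V_n$, up to $o(1)$. This settles case (b).

For case (c), now write $P_n=P_{W_n}$ and $\bar P_n=P_{\bar W_n}$. Stop the process if $F(W_n)>K$ or $|W_n-\bar W_n|>1$. Drop the index $i$, and set
\[
\ell_n=|w(n)|^\gamma,\qquad \ell_*=(\rho/10)^\gamma\asymp N^{-(k-2)/2},\qquad U_n=s\bar P_n(x_n).
\]
Then $w(n+1)=|w(n)|(x_n+\Delta_n)$ with $\Delta_n=(\eta/\ell_n)\chi_{n+1}-\eta x_n$. Here $\chi_{n+1}$ is conditionally $O(1)$-tame with mean $s\,\cD P_n(x_n)$. For every value of $\Delta_n$,
\begin{align*}
U_{n+1}-U_n&\ge s\nS\bar P_n(x_n)\cdot\Delta_n-O(|\Delta_n|^2)-C\|\bar P_{n+1}-\bar P_n\|,\\
\ell_{n+1}-\ell_n&\ge\gamma\ell_n\,x_n\cdot\Delta_n-C\ell_n(x_n\cdot\Delta_n)^2 .
\end{align*}
These follow from Taylor's theorem for small increments. For large increments the quadratic terms dominate.

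Consider only the steps with $\ell_n\ge\ell_*/2$. In the first line, the martingale part has total variance $O(\eta N^{k-2})$ and the quadratic terms have total mean $O(\eta N^{k-1})$. By \eqref{eq:D}, the conditional mean of the linear term is
\[
(\eta/\ell_n)\,\nS\bar P_n(x_n)\cdot\nS P_n(x_n)\ge-C(\eta/\ell_*)\|P_n-\bar P_n\|,
\]
which is $-o(\eta)$ on the event of Proposition~\ref{prop:energy}. In the second line, the martingale part has total variance $O(\eta)=o(\ell_*^2)$ and the quadratic terms have total mean $O(\eta/\ell_*)=o(\ell_*)$.

By Doob's and Markov's inequalities, the following holds with probability $1-o(1)$, simultaneously for all intervals $[m,n)$ on which $\ell_j\ge\ell_*/2$:
\begin{align}
U_n&\ge U_m-Cp^{\gamma/2}\,\eta\sum_{m\le j<n}|\nabla F(W_j)|-o(1),\label{eq:U}\\
\ell_n&\ge\ell_m+\gamma\eta\sum_{m\le j<n}\big(q\,sP_j(x_j)-\ell_j\big)-o(\ell_*).\label{eq:ell}
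\end{align}

Suppose that (c) holds at step $m$ and that $\eta\sum_{J_i}|\nabla F(W_j)|^2<\kappa$. Then $U_m\ge\upsilon-o(1)$ and $\ell_*\le\ell_m=o(1)$. Consider the next $3/(\gamma\eta)$ steps, for as long as $\ell_*/2\le\ell_j\le\upsilon/2$. By \eqref{eq:U}, Cauchy--Schwarz and the choice of $\kappa$, we have $sP_j(x_j)\ge\upsilon/2$. Each summand in \eqref{eq:ell} is then at least $\upsilon/4$. So $\ell_j$ cannot drop below $\ell_*/2$, and it exceeds $\upsilon/2$ within these steps.

Neuron $i$ therefore travels a distance of at least $(\upsilon/2)^{1/\gamma}-o(1)$. But by Proposition~\ref{prop:energy}, $W$ travels at most $\sqrt{3\kappa/\gamma}+o(1)$. This is a contradiction if the constant in $\kappa$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The variables $I_i-\E[I_i\mid I_1,\dots,I_{i-1}]$ are orthogonal and bounded by one. Chebyshev's inequality, Markov's inequality and Proposition~\ref{prop:search} give
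\[
\bP\Big(\sum_iI_i<\frac{\pi_0p}2\Big)\le\frac{16}{\pi_0^2p}+\frac{Cp\,e^{-\gamma S}}{\pi_0}+o(1).
\]
Take $p\ge e^{C/\eps^2}$ and $S\ge C\log p$ with $C$ large. Then the right side is at most $\eps/2+o(1)$, and $S\ge D+3+3/\gamma$. Since $\gamma<1/2$, we also have
\[
\frac{\pi_0p}2\cdot\frac\kappa2=\frac c4\,\pi_0\upsilon^{2/\gamma}p^{1-\gamma}>K .
\]
By Proposition~\ref{prop:energy}, $\eta\sum_n|\nabla F(W_n)|^2\le K$. The $J_i$ are disjoint, so by Proposition~\ref{prop:descent} fewer than $\pi_0p/2$ of the $I_i$ equal one by way of (b) or (c).

Hence, with probability at least $1-\eps/2-o(1)$, (a) holds for some $i$ at some step $n<\tau_i$. Then
\[
\cR(f_{W_M})\le F(W_M)\le F(W_n)+o(1)\le\OPT_\eps+\eps/2+o(1).
\]
This contradicts the choice of the sequence in Section~\ref{sec:phases}. \qed

\section{Fewer samples do not suffice}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y_1,\dots,Y_H\in\cP_k$ be a basis of the harmonic polynomials that is orthonormal for the uniform probability measure on the sphere. Then $H\asymp N^k$. Let $e(x)=H^{-1/2}(Y_m(x))_{m\le H}$. By the addition theorem, $|e(x)|=1$ on the sphere. For uniform $\theta$ we have $\E\,e(\theta)e(\theta)^T=I/H$.

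Let $a\sim\mathcal N(0,I_H)$ and $\psi(x;a)=a\cdot e(x)$. The model indexed by $\theta$ has $f_*=\psi(\theta;\cdot)$ and $y=f_*(a)+\mathcal N(0,1)$. Assumption E holds because
\[
\|\E[r\psi]\|^2=H^{-1}\,\E|G|^{2k}\,|\E[ra]|^2\le C\,\E r^2 .
\]
The vector $\nabla\psi(x;a)$ is centered Gaussian with covariance $k^2xx^T+\frac{k(k+N-2)}{N-1}(I-xx^T)$. Assumption M follows from Lemma~\ref{lem:poly}(e) and Gaussian hypercontractivity.

Take $\theta$ uniform. Compare the experiment with a null experiment in which each label is replaced by an independent $\mathcal N(0,2)$ variable. Under the null, $\theta$ is independent of everything the method observes.

The gradients observed for one sample are equivalent to $\Pi a$, for a projection $\Pi$ of rank at most $pN$ that is determined by the past. Let $t=|\Pi e(\theta)|^2$. Given $\Pi a$, the true label has law $\mathcal N(e(\theta)\cdot\Pi a,\,2-t)$. The relative entropy of $\mathcal N(0,2)$ with respect to this law, averaged over $\Pi a$, is at most $t/(2-t)\le t$. Under the null, $\E t\le pN/H$. With $n$ samples, the total relative entropy is thus at most $npN/H$. By Pinsker's inequality, the two experiments are within $1/4$ in total variation when $n\le cN^{k-1}/p$.

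Finally, $\cR(f)-\cR(f_*)=\frac12\|f-f_*\|_{L^2}^2$. If this is at most $1/4$, then $f\neq0$ and $\langle f/\|f\|_{L^2},f_*\rangle^2\ge1/2$. Under the null this squared correlation has mean at most $1/H$. The success probability, averaged over $\theta$, is therefore at most $1/4+2/H\le1/2$.
\end{proof}

\appendix

\section{Useful bounds on homogeneous polynomials}

\begin{lem}\label{lem:poly}
Let $Q\in\cP_j$ with $j\le k$, and $P\in\cP_k$. With $C=C(k)$:
\begin{enumerate}[(a)]
\item $|Q(x)|+|\nabla Q(x)|+\|\nabla^2Q(x)\|_{\mathrm{op}}\le C\|Q\|$ for $|x|\le1$.
\item $\Gamma(Q,z)$ is at least each of $|Q(z)|$, $|\nabla Q(z)|$ and $\|Q\|$, and $\Gamma(Q,z+h)\le C(1+|h|)^k\,\Gamma(Q,z)$.
\item $\E\,\Gamma(Q,G)^2\le C\|Q\|^2$. The same holds for the projection $G^\perp$ of $G$ onto a hyperplane.
\item $|P(z+u)-P(u)|\le C\,\Gamma(P,z)(1+|u|)^{k-1}$ and $|\nabla P(z+u)-\nabla P(u)|\le C\,\Gamma(P,z)(1+|u|)^{k-2}$.
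\item If $A=I+txx^T$ with $|x|=1$ and $|t|\le k$, then $\|Q\circ A\|\le C\|Q\|$. If $\xi$ is $K$-tame, then $|\E\xi|\le K$, and $\xi+b$ is $CK(1+|b|)^k$-tame for every $b\in\R^N$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $Q(x)=\langle T,x^{\otimes j}\rangle$ with $T$ symmetric. The projection of $Q(G)$ onto the $j$-th Wiener chaos has squared norm $j!\|T\|_F^2$. So $\|T\|_F\le\|Q\|$, which gives (a).

Let $G'$ be an independent copy of $G$. Then $\E Q(G+tG')^2=(1+t^2)^j\|Q\|^2$. By interpolation in $t$, each $Q_l(G;G')$ is a fixed linear combination of $Q(G+tG')$, $t=0,\dots,j$. This gives the first part of (c).

The lower bounds in (b) are the terms $l=0,1,j$ of $\Gamma$. Next expand $\mathbf Q(z+h)=\sum_m\mathbf Q_m(z;h)$ by degree in $h$. The $l$-th component of $\mathbf Q_m(z;h)$ is $R_l(h;\cdot)$, where $R=Q_{l+m}(z;\cdot)$. Applying the first part of (c) to $R$ gives
\begin{equation}\label{eq:Qm}
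\E|\mathbf Q_m(z;G)|^2\le C\,\Gamma(Q,z)^2 .
\end{equation}
Applying (a) to each coordinate then gives $|\mathbf Q_m(z;h)|\le C|h|^m\Gamma(Q,z)$, which proves (b).

Write $G=G^\perp+(x\cdot G)x$. The event $|x\cdot G|\le1$ is independent of $G^\perp$, and on it (b) gives $\Gamma(Q,G^\perp)\le C\Gamma(Q,G)$. This completes (c). For (d), note that $P_k(z;\cdot)=P$, and apply (a) to $P_l(z;\cdot)$ for $l<k$.

For (e), part (b) gives $|Q(AG)|\le C(1+|x\cdot G|)^k\Gamma(Q,G^\perp)$. The two factors are independent, so (c) applies. The bound on $\E\xi$ is tameness for linear $Q$. Finally $Q(b+\xi)=\sum_lQ_l(b;\xi)$ has $L^2$ norm at most $CK\Gamma(Q,b)$. By (b), this is at most $CK(1+|b|)^k\Gamma(Q,0)$, and $\Gamma(Q,0)=\|Q\|$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:apps}}\label{app:deferred}

\subsection{Proof of Proposition~\ref{prop:sup}}
Let $(Y_{j,m})_{m\le H_j}$ be orthonormal harmonic polynomials of degree $j$ on $\R^d$, so that $H_j\asymp d^j$. By the addition theorem,
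\[
|\bar w|^jh_j(a\cdot\bar w/|\bar w|)=H_j^{-1/2}\sum_mY_{j,m}(a/\sqrt d)\,Y_{j,m}(\bar w).
\]
In particular $\psi(\cdot\,;a)\in\cP_k$. Multiply this identity by $r$ and take expectations. By Bessel's inequality, the resulting polynomial in $\bar w$ has squared Gaussian norm at most $H_j^{-1}\E|\bar G|^{2j}\,\E r^2\le C\,\E r^2$, where $\bar G\sim\mathcal N(0,I_d)$. The factor $b^{k-j}$ multiplies this norm by a constant. This proves Assumption E.

The function $\psi$ is a polynomial with bounded coefficients in $a\cdot\bar w$, $|\bar w|^2$ and $b$. So at a unit vector $(\bar w,b)$ we have $\nabla\psi=t\,\tilde a+v$, where $\tilde a=(a,0)$ and $|t|+|v|\le C(1+|a\cdot\bar w|)^k$. All moments of $a\cdot\bar w$ are bounded. By Lemma~\ref{lem:poly}(a), for $Q\in\cP_j$,
\[
|Q(t\tilde a+v)|=\Big|\sum_lt^{j-l}Q_l(\tilde a;v)\Big|\le C(1+|t|+|v|)^k\,\Gamma(Q,\tilde a).
\]
By Cauchy--Schwarz, it remains to show that $\E\Gamma(Q,\tilde a)^8\le C\|Q\|^8$. Each $\|Q_l(\tilde a;\cdot)\|^8$ is homogeneous of even degree in $a$, so its mean does not decrease when $a$ is replaced by $\bar G$. For $\bar G$, the bound follows from Lemma~\ref{lem:poly}(c) and the equivalence of moments of Gaussian polynomials of bounded degree. \qed

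\subsection{Proof of Corollary~\ref{cor:sup}}
The projection of $\sigma_l(\theta_l\cdot a)$ is $\sum_{j\le k}c_jh_j(\theta_l\cdot a)$, with $|c_j|\le1$. By interpolation in $b$ in \eqref{eq:neuron}, each $h_j(\theta\cdot a)$ is a fixed linear combination of $\psi((\theta,b);a)$, $b=0,\dots,k$. Hence $\|f^{\le k}\|_1\le C(k)B$. Now apply Theorem~\ref{thm:main} with accuracy $\eps/(1+C(k)B)$.

On the sphere of radius $\sqrt d$, harmonics of degree $j>k$ have Laplace eigenvalue $j(j+d-2)/d\ge k$. A $1$-Lipschitz function is therefore within $k^{-1/2}$ of its projection in $L^2$. Summing over $l$ gives the last claim. \qed

\end{document}
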